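# A SHORT PROOF OF THE RATE OF CONVERGENCE IN MONOTONE PERCENTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casady and Cryer (1976) obtained the almost sure rate $(\log\log n/n)^{1/4}$ for the max–min estimator of a nondecreasing percentile function at an interior point. They assumed a Lipschitz percentile function, uniformly regular densities near the percentiles, and a lower bound on the number of observations in short intervals. We derive their theorem from Hoeffding's inequality and a union bound over at most $n$ nested samples on each side. Under the same assumptions the argument gives the rate $n^{-1/4}$, uniformly on compact subintervals of $(0,1)$. An example shows that these assumptions guarantee no rate faster than $(\log n/n)^{1/3}$, even at a single point.

*AMS subject classifications.* Primary 62G08; secondary 60F15.

*Key words and phrases.* Monotone regression, percentile estimation, almost sure rate, Hoeffding's inequality.

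## 1. Introduction

Let $t_1,t_2,\ldots$ be observation points in $[0,1]$, with repetitions allowed, and let $Y_1,Y_2,\ldots$ be independent responses. The distribution function of $Y_j$ is $F_{t_j}$, a member of a family $\{F_t:0\le t\le1\}$. Fix $0<p<1$. We assume throughout that the percentile function

$$\xi(t)=\inf\{x: F_t(x)\ge p\}$$

is nondecreasing.

Write $Z_n(r,s)$ for the empirical $p$th percentile of the sample $\{Y_j: j\le n,\ r\le t_j\le s\}$. Thus $Z_n(r,s)\le x$ exactly when the fraction of this sample not exceeding $x$ is at least $p$. Following the treatment of medians by Cryer, Robertson, Wright and Casady (1972), Casady and Cryer (1976) estimated $\xi$ by

$$\hat\xi_n(u)=\max_{r\le u}\ \min_{s\ge u} Z_n(r,s),\qquad u\in\{t_1,\ldots,t_n\}. \tag{1.1}$$

These values are nondecreasing in $u$, and $\hat\xi_n$ denotes any nondecreasing extension of them to $[0,1]$.

The main result of Casady and Cryer, their Theorem 2.7, states that under conditions recalled in Section 2, for each $t\in(0,1)$ there is a finite $K$ with

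$$P\Big\{\limsup_n\,(n/\log\log n)^{1/4}\,|\hat\xi_n(t)-\xi(t)|\le K\Big\}=1. \tag{1.2}$$

The exponent needs a comment. In the copy of their paper that we used, it reads $\frac12$ in the statement of the theorem and in the condition on the observation points. It reads $\frac14$ in the two one-sided bounds that end the proof, and in the example that verifies that condition. With $\frac12$ the conclusion is false, as Example 2.4 below shows. We therefore prove (1.2), under the weaker of the two readings of the condition.

The original proof uses geometric subsequences, a first-passage decomposition in two indices, the Berry–Esséen theorem and a maximal form of Bernstein's inequality. Wright (1984) studied the pointwise asymptotics further. The closest later work is that of Mösching and Dümbgen (2020), who obtain the uniform rate $(\log n/n)^{1/3}$ in probability when the $F_t$ are stochastically ordered and Lipschitz in $t$. They control the empirical distribution function of every interval of observations through an exponential inequality of Bretagnolle and Hu, estimate the whole of $F_t$, and then invert. Their assumptions on the family $\{F_t\}$ are not among those of Casady and Cryer. Dümbgen and Lüthi (2022) use the same empirical process bound to study confidence bands under the growth condition (2.4) below.

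Our proof compares the responses with a single number on each side of $\xi(t)$, so it involves only sums of independent indicators. It needs no subsequences, maximal inequalities, normal approximation, empirical process bounds or inversion. The reason is that a window of length $h\asymp n^{-1/4}$ holds at least a constant times $n^{3/4}$ observations. An error of order $h$ in the percentile of a sample that large has probability at most $\exp(-Cn^{1/4})$, which remains summable after multiplication by $n$.

The tools themselves are not new. Fixing one endpoint in (1.1) and passing to indicators is also how Casady and Cryer begin. Exponential bounds combined with a union over intervals appear in Yang and Barber (2019) for monotone means, and in Ghoshal and Chatterjee (2026) for quantile total variation denoising. See also Chatterjee and Sen (2021) on confidence bands for monotone percentiles. The point of this note is that these tools alone give (1.2) under its original hypotheses.

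Section 2 contains the proof, followed by a uniform version and the example. Section 3 treats random observation points.

## 2. The main results

Let $N_n(t',t'')$ be the number of $j\le n$ with $t'<t_j\le t''$. We use three assumptions. First, for some $L<\infty$,

$$|\xi(t'')-\xi(t')|\le L|t''-t'|\qquad\text{for all } t',t''\in[0,1]. \tag{2.1}$$

Second, each $F_{t_j}$ has a density $f_{t_j}$, and there are positive constants $\alpha,\delta,M$ such that for all $j$

$$f_{t_j}(\xi(t_j))\ge\alpha,\qquad |f'_{t_j}(x)|\le M\quad\text{when } |x-\xi(t_j)|\le\delta. \tag{2.2}$$

Third, there are positive constants $\beta,c,\gamma$ such that, for all large $n$ and all $0<t'<t''<1$,

$$N_n(t',t'')\ge\beta n(t''-t')\qquad\text{whenever } t''-t'>cn^{-\gamma}. \tag{2.3}$$

Condition (2.3) becomes weaker as $\gamma$ decreases, so the case $\gamma=\frac14$ covers both readings mentioned above. Casady and Cryer also assume $\sup_j f_{t_j}(\xi(t_j))<\infty$, which we do not need.

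Put $a=\alpha/2$ and $h_0=\min\{\delta,\alpha/(2M)\}$. Under (2.2) we have $F_{t_j}(\xi(t_j))=p$, and $f_{t_j}\ge a$ within distance $h_0$ of $\xi(t_j)$. Hence, for all $j$ and $0<h\le h_0$,

$$F_{t_j}(\xi(t_j)+h)\ge p+ah,\qquad F_{t_j}(\xi(t_j)-h)\le p-ah. \tag{2.4}$$

This is our only use of (2.2).

We need the following inequality of Hoeffding (1963, Theorem 1). If $\bar I$ is the average of $m$ independent indicators and $\eta>0$, then each of the events $\{\bar I\ge E\bar I+\eta\}$ and $\{\bar I\le E\bar I-\eta\}$ has probability at most $e^{-2m\eta^2}$.

**LEMMA 2.1.** *Assume (2.1) and (2.4). If $0<h\le h_0$, $h<t<1-h$ and $N=\min\{N_n(t-h,t),\,N_n(t,t+h)\}$, then*

$$P\{|\hat\xi_n(t)-\xi(t)|>(L+1)h\}\le 2n\,e^{-2Na^2h^2}.$$

PROOF. We may suppose $N\ge1$. Let $x=\xi(t)+(L+1)h$. If $t_j\le t+h$, then $x\ge\xi(t_j)+h$, so $P\{Y_j\le x\}\ge p+ah$. Let $u$ be the smallest of $t_1,\ldots,t_n$ in $(t,t+h]$. Taking $s=t+h$ in (1.1) gives

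$$\hat\xi_n(t)\le\hat\xi_n(u)\le\max_{r\le u}Z_n(r,t+h).$$

The samples on the right are nested, so there are at most $n$ of them, and each has at least $N$ members. If the percentile of one of them exceeds $x$, then the fraction of its members not exceeding $x$ is below $p$, although the expected fraction is at least $p+ah$. Hoeffding's inequality gives $P\{\hat\xi_n(t)>x\}\le ne^{-2Na^2h^2}$.

For the other side, let $y=\xi(t)-(L+1)h$, so that $P\{Y_j\le y\}\le p-ah$ whenever $t_j\ge t-h$. Let $v$ be the largest of $t_1,\ldots,t_n$ in $(t-h,t]$. Taking $r=t-h$ in (1.1) gives

$$\hat\xi_n(t)\ge\hat\xi_n(v)\ge\min_{s\ge v}Z_n(t-h,s).$$

Again there are at most $n$ samples, each of size at least $N$. A percentile at most $y$ requires a fraction at least $p$ where at most $p-ah$ is expected. So $P\{\hat\xi_n(t)\le y\}\le ne^{-2Na^2h^2}$. ∎

**THEOREM 2.2.** *Assume (2.1), (2.2), and (2.3) with $\gamma=\frac14$. For each $t\in(0,1)$, with probability one,*

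$$|\hat\xi_n(t)-\xi(t)|\le 2c(L+1)\,n^{-1/4}\qquad\text{for all large } n.$$

*In particular, (1.2) holds with $K=0$.*

PROOF. Apply Lemma 2.1 with $h=2cn^{-1/4}$. For large $n$, (2.3) gives $N\ge\beta nh$, so the stated inequality fails with probability at most

$$2n\exp(-2a^2\beta nh^3)=2n\exp(-16a^2\beta c^3n^{1/4}).$$

This is summable in $n$, and the Borel–Cantelli lemma applies. ∎

This completes the proof of the theorem of Casady and Cryer. The same lemma gives a uniform bound for every $\gamma$.

**COROLLARY 2.3.** *Assume (2.1), (2.4), and (2.3) with some $\gamma>0$. For every compact interval $J\subset(0,1)$, with probability one,*

$$\sup_{t\in J}|\hat\xi_n(t)-\xi(t)|=O\big(n^{-\gamma}+(\log n/n)^{1/3}\big).$$

PROOF. Take $h=2cn^{-\gamma}+\{2\log n/(a^2\beta n)\}^{1/3}$. For large $n$, the bound in Lemma 2.1 is at most $2n^{-3}$, and there are at most $n$ multiples of $h$ in $(h,1-h)$. By the Borel–Cantelli lemma, almost surely the error is eventually at most $(L+1)h$ at all of these multiples.

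For large $n$, every $t\in J$ lies between two consecutive ones. Since $\hat\xi_n$ is monotone and (2.1) holds, the error at $t$ is at most $(2L+1)h$. ∎

One might expect the union bound to be wasteful at a fixed point. For the Grenander density estimator, for instance, Dümbgen, Wellner and Wolff (2016) prove a law of the iterated logarithm with rate $(\log\log n/n)^{1/3}$. The next example shows that under the present assumptions the term $(\log n/n)^{1/3}$ cannot be reduced. It plays no part in the proofs above.

**EXAMPLE 2.4.** Let $p=\frac12$, and let $F_t$ be uniform on $[t-\frac12,t+\frac12]$. Then $\xi(t)=t$, the densities are bounded, and (2.1) and (2.2) hold. We construct observation points satisfying (2.3) with $\gamma=1$ for which, with probability one,

$$\limsup_n\,(n/\log n)^{1/3}\big(\hat\xi_n(\tfrac12)-\xi(\tfrac12)\big)>0. \tag{2.5}$$

In particular, (1.2) fails if $\frac14$ is replaced by $\frac13$ or $\frac12$.

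The points are chosen in stages $m=2,4,8,\ldots$. In stage $m$, first observe at the points $i/m$ with $i$ odd and $0<i<m$. Then observe at $m$ *extra* points in increasing order, all below $\frac12$ and above every earlier point that is below $\frac12$.

At the end of stage $m$ there are fewer than $3m$ observations, and they include every $i/m$ with $0<i<m$. If $n$ falls in the following stage, then $n<6m$. An interval in $(0,1)$ of length $\ell>12/n$ then holds at least $m\ell-1\ge n\ell/12$ of the first $n$ points. This proves (2.3) with $\gamma=1$.

Let $\Phi$ be the standard normal distribution function, put $\rho=(1-\Phi(8))/2$, and fix an integer $b$ with $2^b\rho\ge2$. For $d$ a large power of $2$, set

$$H=2^{bd},\qquad h=1/H,\qquad m=dH^3,$$

and consider stage $m$. Let $V_j=1$ if $Y_j>\frac12+h$, and $V_j=-1$ otherwise. A sample has median above $\frac12+h$ exactly when its $V_j$ have a positive sum. For $t_j\ge\frac12-h$ we have $EV_j=2(t_j-\frac12-h)$.

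*To the left of $\frac12$.* The extra points of this stage exceed $\frac12-1/m$, so they have $EV_j\ge-4h$. Divide them into $H$ consecutive groups, each made of $d$ runs of $H^2$ points. The sum over a run stochastically dominates a sum of $H^2$ independent signs of mean $-4h$. By the central limit theorem, for large $d$ it is at least $4H$ with probability at least $\rho$. Hence the probability that no group has sum at least $4dH$ is at most

$$(1-\rho^d)^H\le\exp(-H\rho^d)\le\exp(-2^d).$$

*To the right of $\frac12$.* While these extra points are being observed, the observation points in $[\frac12,1]$ are $\frac12+i/m$, $0\le i<m/2$, each used once. Let $S_k$ be the sum of the $V_j$ at the first $k$ of them, from left to right. Hoeffding's lemma states that $Ee^{\lambda V}\le\exp(\lambda EV+\lambda^2/2)$ when $|V|\le1$. It gives

$$\log Ee^{-hS_k}\le\sum_{i=0}^{k-1}\Big(\frac{5h^2}{2}-\frac{2hi}{m}\Big)\le3h^2k-\frac{hk^2}{m}\le\frac94\,mh^3\le3d.$$

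Doob's maximal inequality, applied to the positive martingale $e^{-hS_k}/Ee^{-hS_k}$, now yields $P\{\min_kS_k\le-4dH\}\le e^{-d}$.

Both failure probabilities are summable in $d$. So almost surely, for all large $d$, some group has sum at least $4dH$ and every $S_k$ exceeds $-4dH$. Let $r$ be the first point of that group, and let $n$ be the index of its last observation. Among the first $n$ points, those in $[r,\frac12)$ are exactly the points of the group. Therefore $Z_n(r,s)>\frac12+h$ for all $s\ge\frac12$, and (1.1) gives $\hat\xi_n(\frac12)>\frac12+h$.

Finally, $m\le n<3m$, so $\log n\le3bd$ for large $d$, and

$$h^3=d/m\ge\log n/(3bn).$$

This proves (2.5).

## 3. Random observation points

Suppose now that the observation points are random variables $T_1,T_2,\ldots$. Given the whole sequence, let the $Y_j$ be independent with distribution functions $F_{T_j}$. This is the model of Brunk (1969). The following result contains Corollary 3.2 of Casady and Cryer, with $K=0$.

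**COROLLARY 3.1.** *Assume (2.1), and suppose that (2.2) holds for almost every realization of $\{T_j\}$, with constants that may depend on the realization. Let $J\subset(0,1)$ be a compact interval.*

(i) *If almost every realization satisfies (2.3) with $\gamma=\frac14$, then $\sup_J|\hat\xi_n-\xi|=O(n^{-1/4})$ almost surely.*

(ii) *Suppose the $T_j$ are independent with a common distribution function $G$, and that for some $\beta^*>0$ we have $G(t'')-G(t')\ge\beta^*(t''-t')$ whenever $0\le t'<t''\le1$. Then $\sup_J|\hat\xi_n-\xi|=O((\log n/n)^{1/3})$ almost surely.*

PROOF. For (i), condition on $\{T_j\}$ and apply Corollary 2.3. Part (ii) follows in the same way once (2.3) is shown to hold almost surely with $\gamma=\frac13$.

Let $w=n^{-1/3}$, and consider the cells $((i-1)w,iw]$ contained in $[0,1]$. There are at most $n$ of them. By Hoeffding's inequality, a given cell holds fewer than $\beta^*nw/2$ of $T_1,\ldots,T_n$ with probability at most $\exp(-(\beta^*)^2n^{1/3}/2)$. By the Borel–Cantelli lemma, almost surely no cell does so for large $n$.

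An interval of length $\ell>4w$ contains at least $\ell/(2w)$ whole cells, and hence at least $\beta^*n\ell/4$ observation points. This is (2.3) with $\gamma=\frac13$, $c=4$ and $\beta=\beta^*/4$. ∎
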